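# On Deep Domain Adaptation: A One-Step Proof of the Transfer Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Le, Nguyen, Ho, Bui and Phung bounds the difference between the source and target losses of a transferred classifier. The bound is a Wasserstein distance plus the smaller of two averages of a labeling discrepancy. We prove it by taking one expectation of one pointwise inequality. The proof is self-contained and needs no intermediate risk, densities, duality or optimal coupling. It also gives the best possible constants. For nonnegative losses, it yields the original bound with the labeling term halved. For losses of both signs, which the original assumption formally allows, the printed inequality is false, and the same proof gives its sharp correction.

## 1 Introduction

In domain adaptation, a classifier is trained on one distribution and evaluated on another. Deep methods approach this problem by learning a transformation that brings the two distributions together [4]. Theory should then say how much the loss can change when the classifier is carried across that transformation.

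Ben-David et al. [1, Theorem 1] answered this question for the absolute loss on a common data space. Le et al. [7, Theorem 2] extended the answer to bounded losses, random labels, and two data spaces linked by a bijection, and continued this line of work in [8]. That extension is the theorem we reprove.

The shortest earlier argument we know is that of [1]. It introduces a hybrid risk, which pairs the data of one domain with the labels of the other. It splits the loss gap at this hybrid, estimates the two pieces separately, and repeats the argument with the opposite hybrid. A second line of work uses optimal transport between joint distributions of data and labels [3, 5]. The closest results there are those of Koç et al. [6] and Chen and Xia [2], who separate the data and labeling terms by attaching optimal couplings of the labels to an optimal coupling of the data.

In this paper, we avoid both the splitting and the construction of couplings. We take any coupling of the data and compare the conditional losses at the two coupled points. If the points differ, the 0/1 transport cost already pays for the whole difference, labels included. If they coincide, only the labels matter, and their discrepancy can be charged to either domain. Both terms of the bound, and the minimum, therefore appear at once.

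Separating these two cases is the idea behind the classical coupling inequality [9]. Integrating a loss difference against an arbitrary coupling is also standard; see, e.g., [5, Lemma 1]. Our contribution is the pointwise inequality (2) below, which makes a single such integration prove the entire theorem.

## 2 Main Results

We work in the setting of [7]. The source and target spaces $\mathcal X^s,\mathcal X^t$ carry data distributions $\mathbb P^s,\mathbb P^t$. Labels $y\in\{-1,1\}$ are drawn from supervisor distributions $p^s(y\mid x)$ and $p^t(y\mid x)$. Let $T_{ts}:\mathcal X^t\to\mathcal X^s$ be a bijection with inverse $T_{st}$. Each hypothesis $h^s:\mathcal X^s\to\mathbb R$ in a class $\mathcal H^s$ is transferred to $h^t:=h^s\circ T_{ts}$. All functions, including the cost $\mathbf 1_{x\ne x'}$, are assumed measurable.

For a loss $\ell$ and $a\in\{s,t\}$, put
$$
R^a(h^a):=\mathbb E_{x\sim\mathbb P^a}\sum_y\ell\big(y,h^a(x)\big)\,p^a(y\mid x),
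\qquad
\Delta R:=\big|R^t(h^t)-R^s(h^s)\big|.
$$
Moving the target domain to $\mathcal X^s$ gives
$$
\mathbb P^\#:=(T_{ts})_\#\mathbb P^t,\qquad
p^\#(y\mid x):=p^t\big(y\mid T_{st}(x)\big),\qquad
\Delta p(y\mid x):=p^\#(y\mid x)-p^s(y\mid x).
$$
The two quantities in the bound are
$$
W:=\mathrm{WS}_{c_{0/1}}(\mathbb P^s,\mathbb P^\#)=\inf\Pr(X\ne X'),
$$
$$
D:=\min\big\{\mathbb E_{\mathbb P^s}\|\Delta p(\cdot\mid x)\|_1,\ \mathbb E_{\mathbb P^\#}\|\Delta p(\cdot\mid x)\|_1\big\}.
$$
The infimum runs over all couplings, that is, random pairs with $X\sim\mathbb P^s$ and $X'\sim\mathbb P^\#$. Restricting it to transport maps, as in [7, Section 2.2], can only increase $W$, so our bounds hold under that definition too.

Complete proofs are in the supplementary material at the end of this paper.

### 2.1 Loss gap between the two domains

The only assumption of [7, Theorem 2] is

**(A.1)** $\ M:=\sup\big|\ell(y,h^s(x))\big|<\infty$, the supremum being over $h^s\in\mathcal H^s$, $x\in\mathcal X^s$ and $y\in\{-1,1\}$.

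Its conclusion is
$$
\Delta R\le M\,(W+D).\tag{1}
$$

Let $L:=\sup\ell(y,h^s(x))-\inf\ell(y,h^s(x))$, over the same arguments, be the length of the range of the loss. Fix $h^s\in\mathcal H^s$. For $x\in\mathcal X^s$ and $a\in\{s,\#\}$, define the conditional loss and the labeling discrepancy by
$$
r^a(x):=\sum_y\ell\big(y,h^s(x)\big)\,p^a(y\mid x),
\qquad
\delta(x):=|\Delta p(1\mid x)|=\tfrac12\|\Delta p(\cdot\mid x)\|_1 .
$$
The last equality holds because $\Delta p(-1\mid x)=-\Delta p(1\mid x)$.

**Proposition 1.** *Under (A.1), for all $x,x'\in\mathcal X^s$,*
$$
\big|r^\#(x')-r^s(x)\big|\le L\Big(\mathbf 1_{x\ne x'}+\min\{\delta(x),\delta(x')\}\Big).\tag{2}
$$

Averaging (2) over a coupling gives the main result.

**Theorem 2.** *Under (A.1), for every $h^s\in\mathcal H^s$,*
$$
\Delta R\le L\Big(W+\tfrac12D\Big).\tag{3}
$$

We always have $L\le 2M$, and $L\le M$ when the loss is nonnegative. This gives the comparison with (1).

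**Corollary 3.** *Assume (A.1).*

1. *If $\ell\ge0$, then $\Delta R\le M(W+\frac12D)$. In particular, (1) holds.*
2. *For a loss of arbitrary sign, $\Delta R\le M(2W+D)$.*

**Remark 4.** Nonnegativity is not written in (A.1), although the losses used in [7] have this property. It has to be understood there: Section 3 shows that (1) fails for signed losses and that the factor $2$ in Corollary 3 cannot be lowered.

### 2.2 Comparison with earlier arguments

In the present setting, the method of [1] defines the hybrid risk $R^{s,\#}:=\mathbb E_{\mathbb P^s}[r^\#]$ and starts from
$$
\Delta R\le\big|R^t(h^t)-R^{s,\#}\big|+\big|R^{s,\#}-R^s(h^s)\big|.
$$
The second piece is bounded by the labeling discrepancy under $\mathbb P^s$. The first needs a separate change-of-measure estimate. To express that estimate through $W$, one must run a coupling argument or quote its consequence for the total variation distance. The minimum in $D$ then requires a second decomposition, through $\mathbb E_{\mathbb P^\#}[r^s]$.

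That argument is already short, but it contains a coupling argument as one of its steps. Ours consists of that step alone, applied to the two different functions $r^s$ and $r^\#$. Both hybrid risks and both decompositions disappear. Compared with [2, 6], which treat more general transport costs, we need no optimal plan, no coupling of labels and no gluing.

The proof in [7] is deferred to a supplement that we were unable to consult, and the same applies to the supplement of [8]. The main text of [7] introduces the hybrid risks $R^{a,b}$, which suggests that it follows the method of [1].

## 3 Example on Synthetic Data

We check the constants on a family of domains where every term can be computed exactly. This section is not needed for the proof of Theorem 2.

### 3.1 The source and target domains

Fix $w,d\ge0$ with $w+d\le1$. Let $\mathcal X^s=\mathcal X^t=\mathbb R$, and let $T_{ts}$ be the identity.

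- Source data are uniform on $[0,1]$. The source label is $1$ if $x\le1$ and $-1$ otherwise.
- Target data are uniform on $[w,1+w]$. The target label is $1$ if $x\le1-d$ and $-1$ otherwise.

For $m\in\mathbb R$ and $L>0$, take the hypothesis $h^s\equiv1$ and the continuous loss
$$
\ell(y,z)=m+L\min\big\{1,\max\{0,1-yz\}\big\},
$$
whose range is $[m,m+L]$. The hypothesis incurs loss $m$ on label $1$ and $m+L$ on label $-1$.

### 3.2 Verification of the constants

We have $R^s(h^s)=m$ and $R^t(h^t)=m+L(w+d)$. The supervisors disagree exactly on $(1-d,1]$, which has mass $d$ in both domains, so $D=2d$.

In any coupling, $X\le1$ almost surely and $X'>1$ with probability $w$, so $W\ge w$. The map that adds $1$ on $[0,w)$ and fixes all other points transports $\mathbb P^s$ to $\mathbb P^\#$ at cost $w$. Hence $W=w$, whether it is defined by couplings or by maps. Therefore
$$
\Delta R=L(w+d)=L\Big(W+\tfrac12D\Big),
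$$
and (3) is an equality. The cases $d=0<w$ and $w=0<d$ show that neither coefficient can be reduced.

Now take $m=-1$, $L=2$, $d=0$ and $w>0$. Assumption (A.1) holds with $M=1$, but
$$
\Delta R=2w>w=M(W+D).
$$
Thus (1) is false for this signed loss, while the second bound of Corollary 3 is attained.

## 4 Conclusion

The transfer bound of [7] is the average of a two-case inequality between conditional losses. This viewpoint removes the hybrid risks from the proof and produces both entries of the minimum together. It also shows that the sharp constant is the length of the range of the loss.

## Supplementary Material: Proofs

**Proof of Proposition 1.** If $x\ne x'$, then (2) holds because $r^\#(x')$ and $r^s(x)$ are averages of loss values and so differ by at most $L$. If $x=x'$, then
$$
\big|r^\#(x)-r^s(x)\big|=\big|\ell(1,h^s(x))-\ell(-1,h^s(x))\big|\,\delta(x)\le L\,\delta(x).\qquad\square
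$$

**Proof of Theorem 2.** Let $(X,X')$ be any coupling of $\mathbb P^s$ and $\mathbb P^\#$. By definition, $R^s(h^s)=\mathbb E\,r^s(X)$. Since $h^t(z)=h^s(T_{ts}(z))$ and $p^t(y\mid z)=p^\#(y\mid T_{ts}(z))$, we also have $R^t(h^t)=\mathbb E_{z\sim\mathbb P^t}\,r^\#(T_{ts}(z))=\mathbb E\,r^\#(X')$. Hence (2) gives
$$
\Delta R\le\mathbb E\big|r^\#(X')-r^s(X)\big|\le L\Big(\Pr(X\ne X')+\min\big\{\mathbb E\,\delta(X),\,\mathbb E\,\delta(X')\big\}\Big).
$$
The minimum equals $D/2$ for every coupling. Taking the infimum over couplings proves (3). $\square$
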